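# Global Exponential Stability and Worst-Case Decay Rates for a Class of Partially Damped Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan-Zheng, Borja, Monshizadeh and Scherpen proved local exponential stability for port-Hamiltonian mechanical systems with positive definite damping and a locally strongly convex potential. We allow semidefinite damping and nonconvex potentials. Suppose that the coefficients are bounded and that the damping reaches every coordinate through a staircase of $m$ uniformly monotone couplings of strength $\delta$. We give a necessary and sufficient condition for global exponential stability, a strict Lyapunov function, and an explicit rate proportional to $\delta^{m(m+1)}$. A family of oscillator chains shows that an exponent of order $m^2$ is unavoidable, although an exponent of order $m$ suffices for all their linearizations. The staircase can be replaced by an incremental eigenvector test if the undamped subspace is fixed, carries constant inertia and no gyroscopic forces, and has dimension at most two. This test fails in dimension three.

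## I. Introduction

The energy of a port-Hamiltonian (pH) mechanical system certifies stability. It does not directly give a rate of convergence, because its derivative vanishes whenever the damped velocities do. The classical remedy is to add a cross term to the energy [3]. Chan-Zheng et al. [1, Theorem 1] used such a term to prove local exponential stability (ES) for a broad class of pH systems, and the analysis was extended to further controllers in [2].

Three questions remain. First, [1] and [2] need damping in every direction, which excludes underactuated systems without natural friction. Second, both assert that a radially unbounded potential gives global exponential stability (GES), and this is false as stated (Remark 1). Third, their rate contains constants that are not computed.

Semidefinite damping is well understood for linear systems, through the eigenvector test [4] and through staircase forms and the hypocoercivity index [5]. For nonlinear systems, strict Lyapunov functions can be built under LaSalle- or Matrosov-type conditions [6]. This is done for chains damped at one end in [7], the closest work to our setting. Rates with explicit dependence on the length are known for harmonic chains and their perturbations [8]–[10], and dissipation in some nonlinear chains is known to degenerate at high energy [11], [12]. More recently, [13] compares systems that share a linear conservative part, and [14] characterizes common quadratic contraction metrics for constant structure matrices. To our knowledge, these works neither characterize GES for the systems below nor determine the order of their worst-case rate.

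Our *main contributions* are:

(i) Under a staircase condition with bounded coefficients, necessary and sufficient conditions for exponential decay of the energy and for GES, with an explicit, dimension-free rate (Theorem 1).

(ii) The same characterization of GES without a staircase, under an incremental eigenvector test, for at most two fixed undamped directions with constant inertia and no gyroscopic forces (Theorem 2). The number two cannot be raised (Proposition 2).

(iii) The worst-case global rate $\delta^{\Theta(r^2)}$ for chains with bounded, uniformly positive stiffness, $r$ undamped blocks and small coupling strength $\delta$. Their linearizations all decay at rate at least $\delta^{O(r)}$ (Theorem 3).

The hierarchy of cross terms with log-convex weights in Theorem 1 is taken from hypocoercivity theory [15]; see also [6]. The gradient inequality that replaces convexity is Polyak's [16], and it is applied to fully damped systems in [17].

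Section II proves the stability theorems, and Section III applies them to PID passivity-based control (PID-PBC). Section IV treats the rate, Section V gives the counterexample, and Section VI concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $B_{sym}=\frac12(B+B^\top)$. The origin is GES if there are $C,\lambda>0$ such that $|x(t)|\le Ce^{-\lambda t}|x(0)|$ for all solutions and all $t\ge0$. The supremum of such $\lambda$ is the *global rate* $\lambda_\star$. We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle u,v\rangle=\mathrm{Re}(\bar uv)$ and $\nabla_u\langle u,v\rangle=v$, and we write $\hat w=w/|w|$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,4]$ and $0$ on $[5,\infty)$. All system data are at least $C^2$.

**Caveat:** arguments of functions are dropped where no confusion can arise.

## II. Exponential stability under semidefinite damping

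With $x=(q,p)\in\mathbb R^{2n}$, consider the system of [1],

$$\dot q=A(q)p,\qquad \dot p=-A^\top(q)\nabla U(q)+\big(J(x)-D(x)\big)p,\qquad H=\tfrac12|p|^2+U(q).\tag{1}$$

Here $A$ is invertible and $J=-J^\top$, but we only require $D=D^\top\ge0$. Define

$$g:=A^\top\nabla U,\qquad K:=\frac{\partial g}{\partial q}A,\qquad \xi:=\begin{bmatrix}g\\p\end{bmatrix},\qquad F:=\begin{bmatrix}0&K\\-I&J-D\end{bmatrix}.$$

Along solutions, $\dot\xi=F(x)\xi$ and $\dot H=-p^\top Dp$.

**Assumption 1.** $U\ge0$, $U(0)=0$, and $\sup_q\|A(q)\|<\infty$.

Fix $h\in(0,\infty]$, and let $\Omega$ be the connected component of $\{H<h\}$ that contains the origin. This set is forward invariant. Solutions exist for all $t\geq0$, since $p$ and $\dot q$ stay bounded.

**Assumption 2.** There are a constant orthogonal matrix $[T_0\ \cdots\ T_m]$ with nonempty blocks and $m\ge1$, constant matrices $B_j$ with $\|B_j\|\le1$, and constants $L,\delta>0$ and $d\in(0,1]$ such that the following hold on $\Omega$, where $F_{ij}:=T_i^\top FT_j$:

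- (a) $\|F\|\le L$;
- (b) $\mathrm{diag}(0,D)\ge d\,T_0T_0^\top$;
- (c) $F_{ij}=0$ for $j>i+1$, and $(B_j^\top F_{j-1,j})_{sym}\ge\delta I$ for $1\le j\le m$.

Put $\xi_j:=T_j^\top\xi$. The assumption says that $\xi_0$ is damped and that each $\xi_j$ drives $\xi_{j-1}$. It implies $L\ge1$ and $\theta:=\delta/(6L)\le1/6$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) There are $C,\lambda>0$ such that $H(x(t))\le Ce^{-2\lambda t}H(x(0))$ for all $x(0)\in\Omega$ and $t\ge 0$ if and only if, for some $\mu\in(0,1]$,*

$$|g|^2\ge2\mu U\quad\text{on }\Omega.\tag{2}$$

*In that case, the function*

$$S:=H-\frac d\delta\sum_{j=1}^m\theta^{\,j(2m+1-j)}\,\xi_{j-1}^\top B_j\xi_j\tag{3}$$

*satisfies $|S-H|\le H/18$ and $\dot S\le-2\lambda S$ on $\Omega$, and the energy estimate holds, with*

$$C=\frac{19}{17},\qquad\lambda=\frac{d\mu}{3}\Big(\frac{\delta}{6L}\Big)^{m(m+1)}.\tag{4}$$

*(ii) Let $h=\infty$. The origin is GES if and only if, for some $c>0$ and all $q$,*

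$$|g(q)|\ge c|q|\quad\text{and}\quad U(q)\le|q|^2/c.\tag{5}$$

*If $A^{-1}$ is bounded, (5) is equivalent to*

$$\inf_{q\ne0}|\nabla U(q)|/|q|>0.\tag{6}$$

*Proof.* **Step 1: a bound on $\xi$.** Let $(q_0,p_0)\in\Omega$, so that also $(q_0,0)\in\Omega$. Put $g_0=g(q_0)$ and solve $q'(s)=-A(q(s))g_0$ with $q(0)=q_0$. The function $\phi(s)=U(q(s))$ satisfies $\phi'=-g^\top g_0$ and $\phi''=g_0^\top Kg_0$. Hence, while $(q(s),0)\in\Omega$,

$$0\le\phi(s)\le U(q_0)-\big(s-\tfrac12Ls^2\big)|g_0|^2.$$

For $0\le s\le1/L$ the right-hand side is at most $U(q_0)<h$, so the curve cannot leave $\Omega$. Taking $s=1/L$ gives

$$|g|^2\le2LU,\qquad|\xi|^2\le2LH\quad\text{on }\Omega.\tag{7}$$

**Step 2: sufficiency in (i).** For $0\le j\le m$, let $\sigma_j=(|\xi_0|^2+\dots+|\xi_j|^2)^{1/2}$, and set $\sigma_{m+1}=\sigma_m=|\xi|$. By (a) and (c),

$$|\dot\xi_{j-1}-F_{j-1,j}\xi_j|\le L\sigma_{j-1},\qquad|\dot\xi_j|\le L\sigma_{j+1}.$$

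Since $|\xi_j|^2=\sigma_j^2-\sigma_{j-1}^2$ and $\delta\le L$, the term $C_j:=\xi_{j-1}^\top B_j\xi_j$ satisfies

$$\dot C_j\ge\delta|\xi_j|^2-L\sigma_{j-1}\sigma_j-L\sigma_{j-1}\sigma_{j+1}\ge\delta\sigma_j^2-3L\sigma_{j-1}\sigma_{j+1}.$$

For $0\le j\le m+1$, let $a_j=\theta^{j(2m+1-j)}$ and $X_j=a_j\sigma_j^2$. Then $X_0=|\xi_0|^2$, $X_{m+1}=X_m$ and $3La_j/\delta=\frac12\sqrt{a_{j-1}a_{j+1}}$. Young's inequality gives

$$\frac{a_j}\delta\dot C_j\ge X_j-\tfrac14X_{j-1}-\tfrac14X_{j+1}.$$

The sum of the right-hand sides over $1\le j\le m$ is at least $\frac12X_m-\frac14X_0$. By (b), $\dot H\le-dX_0$. Therefore

$$\dot S\le-\tfrac d2\,\theta^{m(m+1)}|\xi|^2.$$

Moreover, by (7),

$$|S-H|\le\frac{a_1}{\delta}|\xi|^2\le\tfrac13\theta^{2m-1}H\le\tfrac1{18}H.$$

Under (2) we have $|\xi|^2\ge2\mu H\ge\frac{36}{19}\mu S$. This gives $\dot S\le-2\lambda S$, and the energy estimate follows.

**Step 3: necessity in (i).** Choose $\tau$ with $Ce^{-2\lambda\tau}\le\frac12$. The solution from $(q_0,0)\in\Omega$ satisfies $|\xi(t)|\le e^{Lt}|g(q_0)|$. Hence

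$$\tfrac12U(q_0)\le\int_0^\tau p^\top Dp\,dt\le L\tau e^{2L\tau}|g(q_0)|^2,$$

which gives (2).

**Step 4: proof of (ii).** Condition (5) gives $|g|^2\ge c^3U$. Together with (7), it also gives constants $k_1,k_2>0$ such that

$$k_1|x|^2\le H\le k_2|x|^2.\tag{8}$$

So GES follows from (i).

Conversely, assume GES, and choose $\tau$ such that $|x(\tau)|\le\frac12|x(0)|$ for all solutions. Along the solution from $(q_0,0)$,

$$\tfrac12|q_0|\le\int_0^\tau|Ap|\,dt\le\sup\|A\|\,\tau e^{L\tau}|g(q_0)|,\qquad U(q_0)=\int_0^\infty p^\top Dp\,dt\le\frac{LC^2}{2\lambda}|q_0|^2.$$

This is (5).

Finally, if $A^{-1}$ is bounded, then $|g|$ and $|\nabla U|$ are comparable and $\partial g/\partial q=KA^{-1}$ is bounded. As $g(0)=0$, the upper bound in (5) is automatic, and the lower bound is (6). ∎

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If $D>0$ and $U$ is strongly convex near $0$, the origin is ES. This is the stability statement of [1, Theorem 1(i)].*

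*(ii) If $A^{-1}$ and $F$ are bounded and $D$ is uniformly positive definite, the origin is GES if and only if (6) holds.*

*Proof.* Take $m=1$, $\xi_0=p$, $\xi_1=g$, $B_1=-I$ and $\delta=1$. Then (3) is the function $H+\epsilon p^\top A^\top\nabla U$ of [1]. For (i), take $h$ small. Then $\Omega$ is bounded, and strong convexity gives (2) and (8) on $\Omega$. For (ii), take $h=\infty$. ∎

**Remark 1.** Radial unboundedness does not imply GES. The system with $n=1$, $A=D=1$ and $U=\sqrt{1+q^2}-1$ meets the hypotheses of [1, Theorem 1(ii)] and violates (6).

Even a quadratic potential is not enough if $J$ is unbounded. Take $n=2$, $A=D=I$, $U=\frac12|q|^2$ and $Jp=|q|^2(-p_2,p_1)$. Then $\ell=q_1p_2-q_2p_1$ satisfies $\frac d{dt}(\frac14|q|^4-\ell)=\ell$ and $|\ell|\le H$. The solution from $(q_0,0)$ therefore obeys

$$|q(t)|^4\ge|q_0|^4-2(1+t)|q_0|^2,$$

which excludes GES. This example also applies to [2, Theorem 1(ii)].

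**Remark 2.** For linear systems, Assumption 2 is necessary for ES. The energy is conserved on the unobservable subspace of the pair $(\mathrm{diag}(0,D),F)$, so ES forces observability. The orthogonal staircase form of this pair (cf. [5]) then has injective blocks $F_{j-1,j}$, and one takes $B_j=F_{j-1,j}/\|F_{j-1,j}\|$.

### A. Systems with at most two undamped directions

For $K=K^\top>0$, the linear system $\ddot q+D\dot q+Kq=0$ is ES exactly when no eigenvector of $K$ lies in $\ker D$ [4]. The next assumption contains an incremental form of this test. It prescribes no zero pattern for $K$.

**Assumption 3.** $A^{-1}$ and $F$ are bounded. There are a subspace $\mathcal N\subset\mathbb R^n$ and constants $d,\delta>0$ such that $D\ge dP$, where $P$ is the orthogonal projector onto $\mathcal N^\perp$. For all $x$ and all $w\in\mathcal N$, we have $J(x)w=0$, $A(q)w=A(0)w$, and

$$\mathrm{dist}\big(g(q+A(0)w)-g(q),\ \mathbb Rw\big)\ge\delta|w|.\tag{9}$$

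**Theorem 2.** *Let Assumptions 1 and 3 hold with $\dim\mathcal N\le2$. Then the origin is GES if and only if (6) holds.*

*Proof.* Steps 1 and 4 above show, using only the boundedness assumptions, that GES implies (6), and that (6) implies (5) and (8). Suppose that (6) holds and GES fails.

For each integer $k\ge2$ there is then a solution $x_k$ with

$$H(x_k(k))>(1-1/k)H(x_k(0)).$$

Otherwise, iteration and (8) would give GES. Put

$$\rho_k=H(x_k(0))^{1/2},\qquad(q_k,p_k)=x_k/\rho_k,\qquad g_k(q)=g(\rho_kq)/\rho_k.$$

The maps $g_k$ vanish at $0$, are uniformly Lipschitz, and satisfy both (9) and $|g_k(q)|\ge c|q|$. On $[0,k]$, the curves $(q_k,p_k)$ are uniformly Lipschitz, uniformly bounded, and uniformly bounded away from zero.

We also have $\int_0^kp_k^\top Dp_k\,dt<1/k$. Since $D\ge dP$ and $|Dp|^2\le\|D\|\,p^\top Dp$, the four functions

$$Pp_k,\qquad Dp_k,\qquad Jp_k=JPp_k,\qquad(A-A(0))p_k=(A-A(0))Pp_k$$

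tend to zero in $L^2$ on bounded intervals. By the Arzelà–Ascoli theorem, a subsequence of $(q_k,p_k,g_k)$ converges locally uniformly to some $(q,p,g_\infty)$. Passing to the limit in the integral equations gives

$$p(t)\in\mathcal N,\qquad\dot q=A(0)p,\qquad\dot p=-g_\infty(q)\qquad(t\ge0).$$

The curve $(q,p)$ is bounded and bounded away from zero, and $g_\infty$ inherits the listed properties of $g_k$.

Fix $\tau>0$ and let $w(t)=\int_t^{t+\tau}p\,ds\in\mathcal N$. Then

$$\ddot w=-\big[g_\infty(q+A(0)w)-g_\infty(q)\big].$$

Embed $\mathcal N$ isometrically in $\mathbb R^2$. The function $\ell=\det[w,\dot w]$ is bounded and $C^1$. By (9),

$$|\dot\ell|=|\det[w,\ddot w]|=|w|\,\mathrm{dist}(\ddot w,\mathbb Rw)\ge\delta|w|^2.$$

Since $\ell$ vanishes wherever $w$ does, Rolle's theorem shows that $w$ cannot be nonzero between two of its zeros. Thus, for large $t$, either $w$ is identically zero or it is never zero. In the second case $\ell$ is eventually monotone, so $\int_0^\infty|w|^2dt<\infty$, and Barbalat's lemma [18] applies. In both cases $w(t)\to0$.

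As $p$ is Lipschitz, $|p(t)|\le|w(t)|/\tau+O(\tau)$. Since $\tau$ is arbitrary, $p\to0$. Barbalat's lemma now gives $g_\infty(q)=-\dot p\to0$, and so $q\to0$. This contradicts the lower bound on $|(q,p)|$. ∎

## III. Exponential stabilization via PID-PBC without natural damping

Consider the frictionless plant

$$M(\mathsf q)\ddot{\mathsf q}+C(\mathsf q,\dot{\mathsf q})\dot{\mathsf q}+\nabla\mathsf U(\mathsf q)=Gu,\qquad y=G^\top\dot{\mathsf q},\qquad G=\begin{bmatrix}0\\I\end{bmatrix}.$$

Here $M$ is uniformly positive definite, and $C$ is the Coriolis matrix built from the Christoffel symbols, so that $\dot M=C+C^\top$. Let $q_\star$ satisfy $\nabla\mathsf U(q_\star)\in\mathrm{im}\,G$. We use the PID-PBC studied in [1],

$$u=-K_Py-K_I(G^\top\mathsf q+\kappa)-K_D\dot y,\qquad\kappa=-G^\top q_\star-K_I^{-1}G^\top\nabla\mathsf U(q_\star),$$

with $K_P,K_I>0$ and $K_D\ge0$. The shaped potential

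$$\mathsf U_d=\mathsf U+\tfrac12(G^\top\mathsf q+\kappa)^\top K_I(G^\top\mathsf q+\kappa)$$

is stationary at $q_\star$. Normalizing the momentum as in [1], [19], set

$$A=(M+GK_DG^\top)^{-1/2},\qquad q=\mathsf q-q_\star,\qquad p=A^{-1}\dot q.$$

The closed loop is then (1), with $U=\mathsf U_d-\mathsf U_d(q_\star)$, $D=AGK_PG^\top A$ and $J=(\frac d{dt}A^{-1})A-ACA$. The identity $\dot M=C+C^\top$ makes $J$ skew-symmetric.

**Proposition 1.** *Let the plant be smooth and $\mathsf U_d$ strongly convex.*

*(i) (Flexible joints.) Split $\mathsf q=(\mathsf q_l,\mathsf q_a)$ into link and actuator angles. Let*

$$M=\mathrm{diag}(M_l(\mathsf q_l),M_a),\qquad\mathsf U=\mathsf U_l(\mathsf q_l)+\tfrac12(\mathsf q_l-\mathsf q_a)^\top K_s(\mathsf q_l-\mathsf q_a),$$

*with constant $M_a,K_s>0$. For every finite $h$, the energy estimate (4) holds with $m=3$ and with constants $d,\mu,\delta,L$ that depend on $h$. If $M_l$ is constant and $\nabla^2\mathsf U_l$ is bounded, the equilibrium is GES.*

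*(ii) Let $M$ be constant, $\nabla^2\mathsf U$ bounded, and $\dim\ker G^\top\le2$. The equilibrium is GES if, for some $\delta>0$, all $\mathsf q$ and all $v\in\ker G^\top$,*

$$\mathrm{dist}\big(\nabla\mathsf U(\mathsf q+v)-\nabla\mathsf U(\mathsf q),\ \mathbb RMv\big)\ge\delta|v|.\tag{10}$$

*Proof.* (i) Here $A=\mathrm{diag}(A_l,A_a)$ with $A_a$ constant, and $J=\mathrm{diag}(J_l,0)$. Thus

$$\dot p_a=-g_a-A_aK_PA_ap_a,\qquad\dot g_a=A_a(K_s+K_I)A_ap_a-A_aK_sA_lp_l,\qquad\dot p_l=-g_l+J_lp_l.$$

Take $(\xi_0,\dots,\xi_3)=(p_a,g_a,p_l,g_l)$, $B_1=B_3=-I$ and $B_2=-cA_a^{-1}K_s^{-1}$, with $c>0$ small. Then $B_2^\top F_{12}=cA_l>0$. For finite $h$ the set $\Omega$ is bounded, so Assumption 2 and (2) hold. Under the additional hypotheses, Assumption 2 holds with $h=\infty$, and strong convexity gives (6).

(ii) Here $A$ is constant and $J=0$. Take $\mathcal N=\ker D=A^{-1}\ker G^\top$. For $w=A^{-1}v\in\mathcal N$ we have $w=AMv$ and

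$$g(q+Aw)-g(q)=A\big[\nabla\mathsf U(\mathsf q+v)-\nabla\mathsf U(\mathsf q)\big].$$

So (10) implies (9) with another constant, and Theorem 2 applies. ∎

### A. Discussion

For underactuated plants, the matrix $D$ above is singular, so [1] and [2] do not apply. Condition (10) involves only the plant. Once it is verified, all admissible gains that make $\mathsf U_d$ strongly convex give GES. Asymptotic stability of flexible-joint robots under PD control is classical [20], and part (i) supplies an explicit rate.

The global statements need $J$ to be bounded. Coriolis terms generally make $J$ grow linearly in $p$. For such systems we claim only Theorem 1(i) on bounded sublevel sets of the energy.

## IV. A tuning guideline and its limits

The rate (4) improves with the damping bound $d$, the gradient constant $\mu$ and the coupling strength $\delta$, and it deteriorates with $L$. Raising the largest stiffness alone can only increase $L$. The opposite trend in [1] comes from the estimate $|\nabla H|\ge\beta_{\max}|x|$, in which the largest curvature $\beta_{\max}$ must be replaced by the smallest.

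One might hope to obtain a much better rate by tuning the eigenvalues of the linearization. We show that this fails in general. For $r\ge1$ and $0<\delta\le1$, let $\mathcal C(r,\delta)$ be the class of chains

$$\ddot q+D\dot q+\nabla U(q)=0,\qquad q=(q_0,\dots,q_r),\tag{11}$$

with blocks of arbitrary sizes and the following properties:

- $D$ is the orthogonal projector onto the block $q_r$.
- $U$ is smooth, $U(0)=0$ and $\nabla U(0)=0$.
- $K=\nabla^2U$ is block tridiagonal, and $\frac12I\le K\le5I$.
- There are constant matrices $B_k$ with $\|B_k\|\le1$ and $(B_k^\top K_{k+1,k}(q))_{sym}\ge\delta I$ for all $q$ and $0\le k<r$.

**Theorem 3.** *(i) Every system in $\mathcal C(r,\delta)$ is GES, with*

$$\lambda_\star\ge\tfrac16(\delta/36)^{(2r+1)(2r+2)}.$$

*(ii) At every state of such a system, all eigenvalues of the Jacobian have real part at most $-\frac12(\delta/13)^{2r}$.*

*(iii) There is an absolute constant $\delta_0>0$ such that, for all $r\ge1$ and $\delta\le\delta_0$, some system in $\mathcal C(r,\delta)$ with blocks of size eight has*

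$$\lambda_\star\le\delta^{r^2/8}.$$

*Proof.* (i) Apply Theorem 1 with $(\xi_0,\xi_1,\xi_2,\dots,\xi_m)=(p_r,g_r,p_{r-1},\dots,g_0)$, $m=2r+1$, $L=6$, $d=1$ and $\mu=\frac12$.

(ii) Let $(s^2I+sD+K)v=0$ with $|v|=1$. Then $s^2+|v_r|^2s+v^*Kv=0$, and the discriminant is negative. Hence $\mathrm{Re}\,s=-\frac12|v_r|^2$ and $|s|^2=v^*Kv\le5$.

Let $\sigma_k=|(v_k,\dots,v_r)|$. For $k\ge1$, block row $k$ gives $\delta|v_{k-1}|\le(10+\sqrt5)\sigma_k$, and so $\sigma_{k-1}\le(13/\delta)\sigma_k$. Therefore $|v_r|\ge(\delta/13)^r$.

(iii) We construct a motion whose frequency is multiplied by about $N$ from each block to the next. Fast forcing produces small displacements, so the amplitudes fall superexponentially towards the damper. Each block carries several frequencies, which lets the coupling discard the lowest one and still remain monotone.

Let $N=\lfloor\delta^{-1/15}\rfloor$ and $\varepsilon=N^{-3}$. For small $\delta_0$, the integer $N$ is large and $N\ge\delta^{-1/16}$. All constants in $O(\cdot)$ below are absolute.

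**Step 1: the motion.** Define

$$\omega_0=\omega_1=2,\quad\omega_{k+2}=\omega_k+N\omega_{k+1},\qquad\rho_k=\varepsilon/\omega_{k+2}^2,\qquad\alpha_0=1,\quad\alpha_{k+1}=\rho_k\alpha_k.$$

Then $\omega_k\le\omega_{k+1}\le(N+1)\omega_k$ and $\omega_{k+1}\ge N^k$.

Let $q_k=(q_{k,1},\dots,q_{k,4})\in\mathbb C^4$. Call $(k,j)$ *active* if $j\in\{2,3,4\}$ and $(k,j)\ne(0,2)$. For active pairs put $\omega_{k,j}=\omega_{k+j-3}$. Let $d_r=1$, and $d_k=0$ for $k<r$. With sums over the active pairs, set

$$\nu=\frac{\sum d_k\,\omega_{k,j}^2\alpha_k^2}{2\sum\omega_{k,j}^2\alpha_k^2}.\tag{12}$$

The numerator is at most $3\omega_{r+1}^2\alpha_r^2$, and the denominator is at least $16$. Moreover,

$$\omega_{r+1}\alpha_r\le\omega_{r+1}^{-1}\prod_{k=1}^{r-1}\omega_{k+1}^{-2}\le N^{-r^2}.$$

Hence $0<\nu\le N^{-2r^2}\le\delta^{r^2/8}$.

For $R>0$, consider the curve whose inactive coordinates vanish and whose active coordinates are

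$$q_{k,j}(t)=R\,\alpha_k\,e^{s_{k,j}t},\qquad s_{k,j}=-\nu+\mathrm i\,\omega_{k,j}.\tag{13}$$

We will find $U$, independent of $R$, such that (13) solves (11) as long as $R\alpha_re^{-\nu t}\ge1$. Along this curve $|x(t)|=e^{-\nu t}|x(0)|$, and the time interval becomes arbitrarily long as $R\to\infty$. This forces $\lambda_\star\le\nu$.

**Step 2: the potential.** Define

$$\Gamma(u,v,w)=\bar u\,v\,\hat w^N\,\chi\Big(\frac{1+|u|^2+|v|^2}{|w|^2}\Big),$$

with $\Gamma=0$ at $w=0$. This function vanishes for $|w|^2\le1/5$, so it is smooth. On its support $1,|u|,|v|\le\sqrt5|w|$, so its second derivatives are $O(N^2)$. The cutoff equals $1$ near every point with $1,|u|,|v|\le|w|$.

For $0\le k<r$, write $z=q_k$ and $y=q_{k+1}$. Let $\iota_0=0$, and $\iota_k=1$ for $k\ge1$. With complex constants $c_{k,j}$ to be chosen, set

$$V_k=\mathrm{Re}\big[c_{k,2}\bar y_2z_3+c_{k,3}\bar y_3z_4+c_{k,4}\Gamma(y_4,z_3,z_4)\big],$$

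$$W_k=\varepsilon\,\mathrm{Re}\big[\bar y_1z_2-\iota_k\Gamma(z_4,y_1,z_3)+\bar z_1y_4-\rho_k\Gamma(z_1,z_3,z_4)\big],$$

$$U_0=2|q_0|^2+\tfrac12\sum_{k=1}^r|q_k|^2+\sum_{k=0}^{r-1}(V_k+W_k).$$

By the recursion for $\omega_k$, the curve (13) satisfies

$$y_1=z_1=0,\quad y_2=\rho_kz_3,\quad y_3=\rho_kz_4,\quad y_4=\rho_kz_3\hat z_4^N,\quad z_2=\iota_kz_4\hat z_3^{-N}.\tag{14}$$

Near the part of the curve under consideration, all cutoffs equal $1$, and

$$W_k=\varepsilon\,\mathrm{Re}\big[\bar y_1(z_2-\iota_kz_4\hat z_3^{-N})+\bar z_1(y_4-\rho_kz_3\hat z_4^N)\big].$$

Both factors of each product vanish on the curve, so $\nabla W_k=0$ there. The functions $V_k$ involve only active coordinates. Hence the equations of the inactive coordinates hold.

**Step 3: the blocks $1,\dots,r$.** Differentiating $V_k$ and using (14), we obtain on the curve

$$\nabla_{y_j}V_k=\rho_k^{-1}c_{k,j}\,y_j,\qquad\nabla_{z_j}V_k=b_{k,j}\,z_j\qquad(j=2,3,4),$$

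where

$$b_{k,2}=0,\qquad b_{k,3}=\rho_k(\bar c_{k,2}+\bar c_{k,4}),\qquad b_{k,4}=\rho_k(\bar c_{k,3}-\mathrm iN\,\mathrm{Im}\,c_{k,4}).$$

Put $b_{r,j}=0$. For $k=r-1,\dots,0$ in turn, define

$$c_{k,j}=-\rho_k\big(s_{k+1,j}^2+d_{k+1}s_{k+1,j}+1+b_{k+1,j}\big).$$

With this choice, the equations of the blocks $1,\dots,r$ hold exactly.

To bound the coefficients, let $s=-\nu+\mathrm i\omega$ with $\omega\ge2$, and let $d\in\{0,1\}$. As $\nu\le\frac12$, the real part of $s^2+ds+1$ lies in $[\frac34-\omega^2,\frac54-\omega^2]$, and its imaginary part has modulus at most $\omega$. Thus

$$\tfrac12\omega^2\le|s^2+ds+1|\le\tfrac32\omega^2.$$

If $|b_{k+1,j}|\le\varepsilon$, it follows that $|c_{k,j}|$ lies between $\frac14\rho_k\omega_{k+1,j}^2$ and $2\rho_k\omega_{k+1,j}^2$. Since $\omega_k\le\omega_{k+1,j}\le\omega_{k+2}$, this gives

$$N^{-8}\le\frac{\varepsilon}{4(N+1)^4}\le|c_{k,j}|\le2\varepsilon,\qquad|b_{k,j}|\le2(N+1)\varepsilon\rho_k\le\varepsilon.\tag{15}$$

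By descending induction, (15) holds for all $k<r$.

**Step 4: the block $0$.** Let $E=\ddot q+D\dot q+\nabla U_0$ be the residual along (13). Its only possibly nonzero entries are $E_{0,j}=\beta_jq_{0,j}$ for $j=3,4$, where

$$\beta_j=\nu^2-4\mathrm i\nu+b_{0,j}=O(N^{-2}).$$

Each $V_k$ is invariant under the simultaneous rotations $q_{l,j}\mapsto e^{\mathrm i\omega_{l,j}\varphi}q_{l,j}$. It therefore contributes nothing to $\sum\omega_{l,j}\mathrm{Im}(\bar q_{l,j}E_{l,j})$. Dividing this sum by $R^2e^{-2\nu t}$ and using (12), we get

$$2\,\mathrm{Im}(\beta_3+\beta_4)=\sum(d_l-2\nu)\,\omega_{l,j}^2\alpha_l^2=0.$$

Consequently, the matrix

$$Q=\begin{bmatrix}\mathrm{Re}\,\beta_3&\mathrm i\,\mathrm{Im}\,\beta_3\\ \mathrm i\,\mathrm{Im}\,\beta_4&\mathrm{Re}\,\beta_4\end{bmatrix}$$

is Hermitian. Let $\zeta=(q_{0,3},q_{0,4})$ and $U=U_0-\frac12\zeta^*Q\zeta$. On the curve $q_{0,3}=q_{0,4}$, so $Q\zeta=(E_{0,3},E_{0,4})$. Thus (13) solves (11).

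**Step 5: membership in $\mathcal C(r,\delta)$.** The potential $U$ is smooth, it is a quadratic form near $0$, and it couples only neighbouring blocks. Each $V_k+W_k$ has Hessian $O(\varepsilon N^2)=O(1/N)$, and each block occurs in at most two of these terms. Hence

$$\nabla^2U=\mathrm{diag}(4I,I,\dots,I)+O(1/N)$$

uniformly in $q$ and $r$. This matrix lies between $\frac12I$ and $5I$.

For $v\in\mathbb C^4$, put $v'=(v_2,v_1)$ and $v''=(v_3,v_4)$. By the formulas for $V_k$ and $W_k$, the vector $K_{k+1,k}(q)v$ has the entries

$$\varepsilon v'+Z(q)v''\ \text{ in positions }(1,4),\qquad(c_{k,2}v_3,\,c_{k,3}v_4)\ \text{ in positions }(2,3).$$

Here $Z(q)$ is real-linear with norm $O(1/N)$, so $\|Z(q)\|\le1$. Let $B_kv$ have the entries $\varepsilon N^{-8}v'$ and $(\hat c_{k,2}v_3,\hat c_{k,3}v_4)$ in the same positions. Then $\|B_k\|\le1$, and (15) gives

$$\langle B_kv,K_{k+1,k}v\rangle\ge N^{-8}\big(\varepsilon^2|v'|^2-\varepsilon|v'||v''|+|v''|^2\big)\ge\tfrac12N^{-14}|v|^2\ge\delta|v|^2.\qquad∎$$

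**Remark 3.** Since $m=2r+1$, part (iii) shows that the exponent $m(m+1)$ in (4) cannot be replaced by one that is $o(m^2)$. For fixed $r>16$, parts (ii) and (iii) show that even the slowest linearization can overestimate the global rate by a factor that is unbounded as $\delta\to0$.

## V. An example with three undamped directions

**Proposition 2.** *There is a smooth, strongly convex $U$ on $\mathbb R^5$ such that (1), with $A=I$, $J=0$ and $D=\mathrm{diag}(0,0,0,1,1)$, satisfies Assumptions 1 and 3 with $\dim\mathcal N=3$ and has a nonconstant periodic solution.*

*Proof.* Write $q=(s,u,y)\in\mathbb R\times\mathbb C\times\mathbb C$ and $\mathcal N=\{y=0\}$.

**Step 1: a nonresonant spiral.** Let $b$ be a real zero of the Bessel function $\mathrm J_0$, so that $e^{\mathrm ib\cos4t}$ has mean zero. Let $\mathsf T_k$ denote the Chebyshev polynomials. Choose a real, even, smooth, compactly supported function $\beta$ that equals $b\mathsf T_4$ on $[-1,1]$. For $0\le\tau\le1$, put

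$$f_\tau(s)=se^{\mathrm i\tau\beta(s)},\qquad f=f_1.$$

The function $f(\cos t)=\cos t\,e^{\mathrm ib\cos4t}$ is analytic and contains only the harmonics $4j\pm1$ with $j\ge1$. So it equals $\sum\phi_k\cos kt$, summed over odd $k\ge3$, with geometrically decaying $\phi_k$.

The series $\gamma=\sum\phi_k\mathsf T_k/(k^2-1)$ is therefore analytic near $[-1,1]$. Extend it from $[-1,1]$ to a smooth, compactly supported function on $\mathbb R$. Then $\gamma(0)=0$ and

$$\frac{d^2}{dt^2}\gamma(\cos t)+\gamma(\cos t)=-f(\cos t).\tag{16}$$

**Step 2: a cutoff that preserves injectivity.** The map $\zeta\mapsto\zeta e^{-\mathrm i\tau\beta(|\zeta|)}$ is Lipschitz with constant $\Lambda=1+\sup|s\beta'(s)|$, and it sends $f_\tau(s)$ to $s$. Hence $|f_\tau(s)-f_\tau(s')|\ge|s-s'|/\Lambda$.

For $\eta>0$, let $\tau(u)=\chi(\eta\log|u|)$, with $\tau(0)=1$, and define $\Theta(s,u)=\langle u,f_{\tau(u)}(s)\rangle$. The function $\Theta-s\,\mathrm{Re}\,u$ is smooth with compact support, so $\nabla^2\Theta$ is bounded. Moreover,

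$$\nabla_u\Theta=f_{\tau(u)}(s)+\langle u,\partial_\tau f_\tau(s)\rangle\nabla\tau(u).$$

The maps $\partial_\tau f_\tau$ are uniformly Lipschitz in $s$, and $|u||\nabla\tau|=O(\eta)$. We can thus fix $\eta$ so small that

$$|\nabla_u\Theta(s,u)-\nabla_u\Theta(s',u)|\ge\frac{|s-s'|}{2\Lambda}\quad\text{for all }s,s',u.\tag{17}$$

**Step 3: the potential and the orbit.** For $\varepsilon>0$, set

$$U=\tfrac12|q|^2+\tfrac12\langle y,u\rangle+\varepsilon\Theta(s,u)-\tfrac\varepsilon2\chi(|y|^2)\langle y,\gamma(s)\rangle-\varepsilon^2\int_0^s\langle\gamma(a),f'(a)\rangle\,da.$$

The Hessian of the first two terms has its eigenvalues in $[\frac12,\frac32]$. The Hessian of the rest is uniformly $O(\varepsilon)$. For small $\varepsilon$, $U$ is therefore strongly convex with bounded Hessian. Also $U(0)=0$ and $\nabla U(0)=0$.

At points with $y=0$, $u=\varepsilon\gamma(s)$ and $|u|<1$, we have

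$$\partial_sU=s,\qquad\nabla_uU=u+\varepsilon f(s),\qquad\nabla_yU=0.$$

By (16), $q(t)=(\cos t,\varepsilon\gamma(\cos t),0)$ is a solution for small $\varepsilon$.

**Step 4: condition (9).** We verify it with $\delta=\varepsilon^2$. Let $w=(\Delta s,\Delta u,0)\ne0$, and let $\Delta$ denote increments from $q$ to $q+w$. Suppose that $|\Delta\nabla U-\sigma w|\le\varepsilon^2|w|$ for some real $\sigma$.

The $y$-component gives $|\Delta u|=O(\varepsilon)|w|$, so $|\Delta s|\ge\frac12|w|$. The $s$-component then gives $\sigma=1+O(\varepsilon)$. The $u$-component equals $(1-\sigma)\Delta u+\varepsilon\Delta\nabla_u\Theta$, so $|\Delta\nabla_u\Theta|=O(\varepsilon)|w|$.

On the other hand, (17) and the bound on $\nabla^2\Theta$ give

$$|\Delta\nabla_u\Theta|\ge\Big(\frac1{4\Lambda}-O(\varepsilon)\Big)|w|.$$

All constants are independent of $q$ and $w$, so this is a contradiction for small $\varepsilon$. ∎

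**Remark 4.** Letting $w\to0$ in (9) shows that no Hessian of $U$ has an eigenvector in $\ker D$. By [4], the Jacobian of this system is Hurwitz at every state. The Markus–Yamabe implication, known to fail for general vector fields [21], thus also fails for damped mechanical systems with a strongly convex potential.

## VI. Concluding remarks

Positive definite damping and convexity can both be removed from the stability theorem of [1]. Under a staircase condition with bounded coefficients, GES is equivalent to the growth condition (5). The resulting rate is explicit, and the quadratic order of its exponent is optimal. Under Assumption 3, no staircase is needed for up to two undamped directions, and the conclusion fails for three.

We have not determined the best constant in the exponent of Theorem 3. Our global statements also do not cover unbounded gyroscopic terms.

## References

[1] C. Chan-Zheng, P. Borja, N. Monshizadeh and J. M. A. Scherpen, "Exponential stability and tuning for a class of mechanical systems," arXiv:2011.14543.

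[2] C. Chan-Zheng, P. Borja and J. M. A. Scherpen, "Tuning of passivity-based controllers for mechanical systems," *IEEE Trans. Control Syst. Technol.*, 2023; arXiv:2202.10161.

[3] D. E. Koditschek, "Strict global Lyapunov functions for mechanical systems," *Proc. American Control Conference*, 1988.

[4] T. J. Moran, "A simple alternative to the Routh–Hurwitz criterion for symmetric systems," *J. Appl. Mech.*, 1970.

[5] F. Achleitner, A. Arnold and V. Mehrmann, "Hypocoercivity and controllability in linear semi-dissipative Hamiltonian ordinary differential equations and differential-algebraic equations," *ZAMM*, 2023.

[6] F. Mazenc and D. Nešić, "Strong Lyapunov functions for systems satisfying the conditions of La Salle," *IEEE Trans. Autom. Control*, 2004; and "Lyapunov functions for time-varying systems satisfying generalized conditions of Matrosov theorem," *Math. Control Signals Syst.*, 2007.

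[7] A. Dymov, L. Lokutsievskiy and A. Sarychev, "Strict Lyapunov functions and energy decay in Hamiltonian chains with degenerate damping," arXiv:2406.19499.

[8] S. Becker and A. Menegaki, "The optimal spectral gap for regular and disordered harmonic networks of oscillators," *J. Funct. Anal.*, 2022.

[9] A. Menegaki, "Quantitative rates of convergence to non-equilibrium steady state for a weakly anharmonic chain of oscillators," *J. Stat. Phys.*, 2020.

[10] J. Lu, "Log-Sobolev inequalities for boundary-driven anharmonic chains," arXiv:2607.13953.

[11] M. Hairer and J. C. Mattingly, "Slow energy dissipation in anharmonic oscillator chains," arXiv:0712.3884.

[12] N. Cuneo, J.-P. Eckmann and C. E. Wayne, "Energy dissipation in Hamiltonian chains of rotators," arXiv:1702.06464.

[13] M. Roschkowski and H. Gernandt, "A toolbox for quantitative rate comparisons of the long- and short-time decay of degenerately dissipative systems," arXiv:2612.15865.

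[14] R. Shima and F. Bullo, "Absolute contractivity of dissipative Hamiltonian systems," arXiv:2612.30025.

[15] C. Villani, *Hypocoercivity*, Mem. Amer. Math. Soc., 2009.

[16] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, 1963.

[17] V. Apidopoulos, N. Ginatta and S. Villa, "Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak–Łojasiewicz condition," arXiv:2107.10123.

[18] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[19] A. Venkatraman, R. Ortega, I. Sarras and A. van der Schaft, "Speed observation and position feedback stabilization of partially linearizable mechanical systems," *IEEE Trans. Autom. Control*, 2010.

[20] P. Tomei, "A simple PD controller for robots with elastic joints," *IEEE Trans. Autom. Control*, 1991.

[21] A. Cima, A. van den Essen, A. Gasull, E. Hubbers and F. Mañosas, "A polynomial counterexample to the Markus–Yamabe conjecture," *Adv. Math.*, 1997.
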